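\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Set}{\mathsf{Set}}
\newcommand{\SP}{\mathsf{SP}}
\newcommand{\Tp}{\mathsf{Tp}}
\newcommand{\Cr}{\mathsf{Cr}}
\newcommand{\Mr}{\mathsf{MR}}
\newcommand{\Un}{\mathsf{Un}}
\newcommand{\atom}{\mathsf{atom}}
\newcommand{\inl}{\mathsf{inl}}
\newcommand{\inr}{\mathsf{inr}}
\newcommand{\sem}[1]{[\![#1]\!]}

\begin{document}

\title[Internal modified realisability as Kripke forcing]
{Internal modified realisability \\ as Kripke forcing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Palmgren's modified realisability with truth, an interpretation of
infinitary logic within constructive type theory, is shown to be forcing
in a single Kripke model. The nodes are the small types and one extra
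node for truth. A sequent is realised exactly when it holds at every
node. Both of Palmgren's soundness theorems follow, inside type theory,
without constructing a realiser for each rule. That realised
propositions are true is a case of monotonicity.
\end{abstract}

\maketitle

\section{Modified realisability and forcing}

Modified realisability separates the program contained in a constructive
proof from the argument that the program is correct \cite{Tro73}.
Palmgren \cite{Pal05} defined a version with truth inside
Martin-L\"of type theory, for a logic with quantifiers over arbitrary
small types. He proved that what is realised is true, that the
interpretation is sound when the absurdity axiom is restricted to atoms,
and that a variant of it is sound for the full logic. His paper leaves
the verification of the rules to an Agda development.

The customary proof of such a soundness theorem supplies a realiser for
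each rule and then checks it; see \cite[Theorem 2.7]{BO26} for a recent
general treatment. The truth variant can also be factored through an
interpretation of linear logic \cite{GO10}, and several ways of proving
truth variants sound are compared in \cite{DG23}.

Here we prove Palmgren's three results (Theorems \ref{truth},
\ref{weak} and \ref{full}) from one observation: the relation ``$A$ has
a potential realiser which is correct under the hypothesis $H$'' obeys
Kripke's forcing clauses, once truth is added as a further node.
Realisability of sequents then becomes inclusion of classes, and what
remains is the soundness argument for Kripke semantics \cite{Kri65},
which we include. As in \cite{Vel76}, a node is allowed to force $\bot$.

Apart from the treatment of truth, the observation has close precedents.
It underlies the connection between Medvedev's finite problems
\cite{Med62} and inquisitive logic \cite{CR11}, and the normal form
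theorem of the latter, which also holds over an intuitionistic base
\cite{CIY20}. Closest is the work of Pun\v{c}och\'a\v{r} \cite{Pun26},
who defines support at an information state by means of typed
resolutions and recovers the usual support clauses, in classical set
theory. Bauer \cite[Proposition 2.1]{Bau22} uses the dual idea to turn
instance reducibility into inclusion of upper sets of truth values, and
Lipton \cite{Lip90} constructs Kripke models elementarily equivalent to
syntactic realisability. Adjoining a node to a Kripke model is a familiar
device from \cite{Smo73}. What we add is the particular node $\star$
below, which accounts for the truth condition, and the resulting
constructive proof of soundness. None of the cited results is assumed.

\medskip

We first recall the definitions of \cite{Pal05}. A type is \emph{small}
if it belongs to the universe $\Set$. The letters $H,K,X,Y$ denote small
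types, $\Un$ is the unit type, and $r.1$, $r.2$ are the components of a
pair $r$. All statements are read as types: ``or'' is $+$, ``for some''
is $\Sigma$, and $\Leftrightarrow$ asserts functions in both directions.
Choice functions are thus obtained by taking first projections.

The type $\SP$ of \emph{simple propositions} is generated inductively by
\[
\bot,\quad \atom(X),\quad A\land B,\quad A\lor B,\quad A\to B,\quad
\forall(X,P),\quad \exists(X,P),
\]
where $A,B:\SP$ and $P:X\to\SP$. The last two are also written
$(\forall x:X)P(x)$ and $(\exists x:X)P(x)$. Each $A$ has a small type
$\Tp(A)$ of proofs and a small \emph{crude type} $\Cr(A)$ of potential
realisers. Both maps send $\land,\lor,\to,\forall,\exists$ to
$\times,+,\to,\Pi,\Sigma$, starting from
\[
\Tp(\bot)=\emptyset,\qquad \Tp(\atom(X))=X,\qquad
\Cr(\bot)=\Cr(\atom(X))=\Un.
\]
For $r:\Cr(A)$ the small type $\Mr(A,r)$ is given by
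\begin{align*}
\Mr(\bot,r) &= \emptyset\\
\Mr(\atom(X),r) &= X\\
\Mr(A\land B,r) &= \Mr(A,r.1)\times\Mr(B,r.2)\\
\Mr(A\lor B,\inl(s)) &= \Mr(A,s)\\
\Mr(A\lor B,\inr(t)) &= \Mr(B,t)\\
\Mr(\forall(X,P),r) &= (\Pi x:X)\,\Mr(P(x),r(x))\\
\Mr(\exists(X,P),r) &= \Mr(P(r.1),r.2)\\
\Mr(A\to B,r) &= (\Tp(A)\to\Tp(B))\\
 &\qquad\times(\Pi s:\Cr(A))\,(\Mr(A,s)\to\Mr(B,r(s))).
\end{align*}
A proposition $A$ is \emph{$\Mr$-realised} if $\Mr(A,r)$ holds for some
$r$. A sequent $A\vdash B$ is $\Mr$-realised if $A\to B$ is, and a rule
is $\Mr$-realised if it leads from $\Mr$-realised premises to an
$\Mr$-realised conclusion.

\medskip

Now for the model. A \emph{node} is either a small type or the extra
symbol $\star$. Order the nodes by
\[
(K\le H)=(K\to H),\qquad (\star\le H)=H,\qquad
(\star\le\star)=\Un,\qquad (H\le\star)=\emptyset.
\]
So $\star$ lies below precisely the true hypotheses. This is a preorder:
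the two non-trivial cases of transitivity are composition and application
of functions. Every node lies below $\Un$. Define \emph{forcing} by
\[
(H\Vdash A)=(\Sigma r:\Cr(A))\,(H\to\Mr(A,r)),\qquad
(\star\Vdash A)=\Tp(A).
\]
In particular $A$ is $\Mr$-realised if and only if $\Un\Vdash A$. It is
essential that $r$ is given outside the hypothesis $H$, so that it can be
inspected without a proof of $H$.

\begin{lem}\label{clauses}
At every node $w$,
\begin{align*}
w\Vdash\bot &\;\Leftrightarrow\; w\le\emptyset\\
w\Vdash\atom(X) &\;\Leftrightarrow\; w\le X\\
w\Vdash A\land B &\;\Leftrightarrow\; w\Vdash A\text{ and }w\Vdash B\\
w\Vdash A\lor B &\;\Leftrightarrow\; w\Vdash A\text{ or }w\Vdash B\\
w\Vdash\forall(X,P) &\;\Leftrightarrow\; w\Vdash P(x)\text{ for all }x:X\\
w\Vdash\exists(X,P) &\;\Leftrightarrow\; w\Vdash P(x)\text{ for some }x:X\\
w\Vdash A\to B &\;\Leftrightarrow\;
 \text{every }v\le w\text{ which forces }A\text{ forces }B.
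\end{align*}
\end{lem}

\begin{proof}
For $w=\star$ this is the definition of $\Tp$, since the only node below
$\star$ is $\star$. Let $w=H$, and call $r$ a \emph{witness} for $A$ at
$H$ if $H\to\Mr(A,r)$. The first two clauses hold because the crude type
is $\Un$ and $\Mr$ ignores its element. The next four are read off from
the definition of $\Mr$. A witness for $A\land B$ is a pair of witnesses;
one for $A\lor B$ is a tagged witness for $A$ or for $B$; one for
$\forall(X,P)$ is a family of witnesses for the $P(x)$; and one for
$\exists(X,P)$ is an $x$ paired with a witness for $P(x)$.

Suppose that $r$ is a witness for $A\to B$ at $H$, and that $v\le H$
forces $A$. If $v=\star$, then $H$ holds, hence so does
$\Tp(A)\to\Tp(B)$, and $\star\Vdash B$. If $v=K$ and $s$ is a witness for
$A$ at $K$, then $r(s)$ is a witness for $B$ at $K$, because $K\to H$.

Conversely, suppose that every $v\le H$ which forces $A$ forces $B$. For
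each $s:\Cr(A)$ the node
\[
K_s=H\times\Mr(A,s)
\]
lies below $H$ and forces $A$, with witness $s$. It therefore forces $B$;
call the witness $r(s)$. This defines $r:\Cr(A)\to\Cr(B)$. Now assume
$H$. Then $\star\le H$, which gives $\Tp(A)\to\Tp(B)$. Moreover
$\Mr(A,s)$ implies $K_s$, and hence $\Mr(B,r(s))$. Thus $r$ is a witness
for $A\to B$ at $H$.
\end{proof}

Write $\sem{A}$ for the class of nodes forcing $A$, that is, for the
predicate $w\mapsto(w\Vdash A)$. The implication clause at the top node
$\Un$ says:
\begin{equation}\label{incl}
A\vdash B\text{ is $\Mr$-realised}\quad\Leftrightarrow\quad
\sem{A}\subseteq\sem{B}.
\end{equation}

\begin{thm}\label{truth}
Forcing is monotone: if $v\le w$ and $w\Vdash A$, then $v\Vdash A$.
In particular, $\Mr(A,r)$ implies $\Tp(A)$ for all $A:\SP$ and
$r:\Cr(A)$.
\end{thm}

\begin{proof}
Use induction on $A$ and Lemma \ref{clauses}. The cases of $\bot$, atoms
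and $\to$ follow from transitivity of $\le$, and the other four directly
from the inductive hypothesis. The second statement is the case
$\star\le\Un$.
\end{proof}

\begin{cor}\label{extract}
If $(\forall x:X)(\exists y:Y)P(x,y)$ is $\Mr$-realised, then some
$f:X\to Y$ satisfies $\Tp(P(x,f(x)))$ for all $x:X$.
\end{cor}

\begin{proof}
Given the realiser $r$, put $f(x)=r(x).1$ and apply Theorem \ref{truth}
to $r(x).2$.
\end{proof}

The system $IPC^-_\infty$ consists of the following sixteen axioms and
rules. A premise marked $(x:X)$ is required for every $x:X$, and $t$ is
any element of $X$. The range $X$ of a quantifier need not be inhabited.
\begin{gather*}
A\vdash A\qquad\qquad
\frac{A\vdash B\quad B\vdash C}{A\vdash C}\\[1ex]
A\land B\vdash A\qquad A\land B\vdash B\qquad
\frac{C\vdash A\quad C\vdash B}{C\vdash A\land B}\\[1ex]
A\vdash A\lor B\qquad B\vdash A\lor B\qquad
\frac{A\vdash C\quad B\vdash C}{A\lor B\vdash C}\\[1ex]
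\frac{A\vdash P(x)\quad(x:X)}{A\vdash\forall(X,P)}\qquad\qquad
\frac{A\vdash\forall(X,P)}{A\vdash P(t)}\\[1ex]
\frac{P(x)\vdash A\quad(x:X)}{\exists(X,P)\vdash A}\qquad\qquad
\frac{\exists(X,P)\vdash A}{P(t)\vdash A}\\[1ex]
A\vdash\atom(X)\ \text{ for inhabited }X\qquad\qquad
\bot\vdash\atom(X)\\[1ex]
\frac{A\land B\vdash C}{A\vdash B\to C}\qquad\qquad
\frac{A\vdash B\to C}{A\land B\vdash C}
\end{gather*}

\begin{thm}\label{weak}
Every axiom and every rule of $IPC^-_\infty$ is $\Mr$-realised.
\end{thm}

\begin{proof}
By \eqref{incl} we may read $\vdash$ as inclusion. By Lemma
\ref{clauses}, $\land$ and $\forall$ then become intersections, and
$\lor$ and $\exists$ become unions. The first five rows say only that
inclusion is a preorder in which intersections are greatest lower bounds
and unions are least upper bounds. The sixth row holds since
$w\le\Un\le X$ for inhabited $X$, and $\emptyset\le X$ for every $X$.

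For the last row, suppose $\sem{A}\cap\sem{B}\subseteq\sem{C}$ and
$w\Vdash A$. Any $v\le w$ which forces $B$ also forces $A$, by
monotonicity, and so forces $C$. Hence $w\Vdash B\to C$. Conversely, if
$\sem{A}\subseteq\sem{B\to C}$ and $w$ forces $A$ and $B$, the
implication clause with $v=w$ gives $w\Vdash C$.
\end{proof}

The full system $IPC_\infty$ has in addition the axiom $\bot\vdash A$ for
every $A:\SP$. For it Palmgren uses maps $\Cr'$ and $\Mr'$, defined by the
same recursions as $\Cr$ and $\Mr$ except that
\begin{align*}
\Cr'(\exists(X,P)) &= \Un+(\Sigma x:X)\,\Cr'(P(x))\\
\Mr'(\exists(X,P),\inl(u)) &= \emptyset\\
\Mr'(\exists(X,P),\inr(t)) &= \Mr'(P(t.1),t.2).
\end{align*}
Define $\Vdash'$ and $\sem{A}'$ from these, on the same nodes. Each
clause of Lemma \ref{clauses} was proved from the defining equations of
its own connective alone. So only the existential clause changes, and it
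becomes
\begin{equation}\label{exists}
w\Vdash'\exists(X,P)\quad\Leftrightarrow\quad
w\le\emptyset,\ \text{ or }\ w\Vdash'P(x)\text{ for some }x:X.
\end{equation}
Indeed, the new element $\inl(u)$ is a witness at $H$ exactly when
$H\le\emptyset$, while $\star\le\emptyset$ is false. The new alternative
is inherited by lower nodes. Hence \eqref{incl} and Theorem \ref{truth}
hold for $\Mr'$ and $\Vdash'$, with the same proofs. So does Corollary
\ref{extract}: the case $r(x)=\inl(u)$ is impossible, and in the case
$r(x)=\inr(t)$ we put $f(x)=t.1$.

\begin{thm}\label{full}
Every axiom and every rule of $IPC_\infty$ is $\Mr'$-realised.
\end{thm}

\begin{proof}
We claim that every $w\le\emptyset$ forces every $A$, by induction on
$A$. For $\bot$, atoms and $\exists$ this is immediate from the clauses.
For $\land$, $\lor$ and $\forall$ use the inductive hypothesis at $w$.
For $B\to C$ use it for $C$ at each $v\le w$. Thus
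$\sem{\bot}'\subseteq\sem{A}'$, which is the absurdity axiom. By
\eqref{exists},
\[
\sem{\exists(X,P)}'=\sem{\bot}'\cup\bigcup_{x:X}\sem{P(x)}',
\]
where equality means mutual inclusion. By the claim, this class is
included in $\sem{A}'$ if and only if every $\sem{P(x)}'$ is. This gives
both existential rules. The other axioms and rules do not involve the
changed clause, so the proof of Theorem \ref{weak} applies to them.
\end{proof}

\begin{rem}
A direct proof needs three things for each of the sixteen axioms and
rules: a function between crude types, a proof that it preserves
realisers, and a proof of the $\Tp$-translation. In the soundness proofs
above, realisers occur only in Lemma \ref{clauses} and in \eqref{exists},
and only the implication clause takes more than unfolding a definition.
Twelve of the sixteen cases are then properties of inclusion, and no rule
needs a separate argument for truth. There are still two inductions on
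propositions, in Theorems \ref{truth} and \ref{full}. They correspond to
Palmgren's correctness theorem and to his default elements of the types
$\Cr'(A)$, but they no longer handle realisers.
\end{rem}

The further principles realised in \cite{Pal05} can be obtained in the
same way.

\begin{lem}
The following are both $\Mr$-realised and $\Mr'$-realised.
\begin{enumerate}
\item[(a)] Induction:
$P(0)\land(\forall n:\mathbb N)[P(n)\to P(n+1)]\to
(\forall n:\mathbb N)P(n)$.
\item[(b)] Choice, where in the case of $\Mr'$ the type $Y$ is assumed
inhabited:
\[
(\forall x:X)(\exists y:Y)P(x,y)\to
(\exists g:X\to Y)(\forall x:X)P(x,g(x)).
\]
\item[(c)] Any proposition
$(\forall x_1:X_1)\cdots(\forall x_n:X_n)[Q(\vec x)\to P(\vec x)]$ whose
$\Tp$-translation is true and in which $P(\vec x)$ is an atom or $\bot$.
\end{enumerate}
\end{lem}

\begin{proof}
We use \eqref{incl} and the forcing clauses.

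(a) A node which forces the premise forces $P(0)$, and forces $P(n+1)$
whenever it forces $P(n)$. So it forces every $P(n)$.

(b) If $w$ forces the premise, then for each $x$ it forces $P(x,y)$ for
some $y$. This holds for $\Vdash'$ too when some $y_0:Y$ is given, since
the alternative $w\le\emptyset$ yields $w\Vdash'P(x,y_0)$. Let $g(x)$ be
that $y$.

(c) By the universal clause at $\Un$ it suffices to realise
$Q(\vec x)\vdash P(\vec x)$ for each $\vec x$. Put $X=\Tp(P(\vec x))$. We
must show $w\le X$ for every $w$ which forces $Q(\vec x)$. For $w=\star$
this is the assumption. For $w=H$, a proof of $H$ gives $\star\le H$,
hence $\Tp(Q(\vec x))$ by monotonicity, and hence $X$.
\end{proof}

\section{Two examples}

The proof of \eqref{incl} is constructive, so a realiser can be read off
from an inclusion $\sem{A}\subseteq\sem{B}$ by following the witness $s$
at the node $K_s$. Consider the sequent
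\[
(A\to B)\land A\vdash B.
\]
At a node forcing the left side, the conjunction clause splits the
witness $s$ into $s.1$ and $s.2$, and the implication clause applies the
first to the second. The realiser obtained is the expected one,
$\lambda s.\,(s.1)(s.2)$.

The equivalence also gives necessary conditions for realisability. The
sequent
\[
\atom(X+Y)\vdash\atom(X)\lor\atom(Y)
\]
is always true, that is, it holds at $\star$. If it is realised, then the
node $X+Y$ lies below $X$ or below $Y$, so that $Y\to X$ or $X\to Y$.
Conversely, either of these implications makes the sequent hold at every
node, by transitivity. So it is realised exactly when $X$ and $Y$ are
comparable.

\section{The formal setting}

The nodes form the large type $\Set+\Un$, but $v\le w$ and $w\Vdash A$
are small. Quantification over nodes occurs only in statements and is
never used to form a node, so the argument is predicative. It uses no
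identity types, extensionality principles or classical logic. As in
\cite{Pal05}, $\Set$ may be replaced by any universe which contains
$\emptyset$ and $\Un$ and is closed under $\Pi$, $\Sigma$ and $+$; the
induction scheme also needs $\mathbb N$.

The proofs above have not been checked by machine. The realisers they
produce have the crude types required by the theorems, but we do not
claim that they are the same terms as those of the Agda development.

\end{document}
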